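# How well can the index of a fractional Poisson random sum be estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent copies of a fractional Poisson (FP) random sum with index $\kappa\in[0,1]$ and a large expected number $\lambda$ of terms. The law of the standardized summands is unknown, subject to $E|W|^p\le B$ for given $p>2$ and $B>1$, and the location and scale range over a compact set. Near each $\kappa<1$ we construct two FP sums that have exactly the same distribution, although their squared indices differ by a multiple of $\lambda^{1-p/2}$. We determine the asymptotically sharp multiple. The minimax absolute error for $\kappa$ is shown to be of order $n^{-1/4}+\lambda^{-(p-2)/4}$, and its exact constant is obtained whenever one of the two terms dominates. When the first dominates, the risk is asymptotically the same as under the limiting Normal-Mittag-Leffler (NML) law. At the Laplace end $\kappa=0$ of the NML model, the existing estimator based on the first, second and fourth moments has efficiency at most $16/33$.

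## 1 Introduction

In many applications of random summation, such as aggregate insurance claims or daily financial returns, only the total is recorded. The mechanism that generates the number of terms must then be inferred from the totals. See Gnedenko and Korolev (1996) for background.

Let $N$ be a count with mean $\lambda$, independent of i.i.d. variables $W_1,W_2,\dots$ with mean 0 and variance 1, and put
$$X=\mu+\frac{\sigma}{\sqrt\lambda}\sum_{j=1}^N W_j.\tag{1}$$
As $\lambda\to\infty$, the limit of $X$ is normal for Poisson counts and Laplace for geometric counts. Oliveira, Barreto-Souza and Silva (2021) took $N$ to be fractional Poisson (FP), a family whose index $\kappa$ runs from the geometric case $\kappa=0$ to the Poisson case $\kappa=1$. They identified the limit as the Normal-Mittag-Leffler (NML) law and estimated its parameters by moments. Their simulations show a persistent bias when $\kappa<0.5$, and they ask for a study of that range. Fitting the limit law also raises a second question: how much does (1) reveal about $\kappa$ when $\lambda$ is finite and the law of the summands is unknown?

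The NML law is the symmetric M-Wright law of order $\kappa/2$, for which Cahoy (2012) and Cahoy and Minkabo (2017) gave moment-type estimators. Cahoy et al. (2010) estimated $\kappa$ from observed waiting times. Work on decompounding, such as Buchmann and Grübel (2003) and Bøgsted and Pitts (2010), recovers the summands when the count law is Poisson or known. Closest to our second question is Belomestny (2011, Section 2.3), who showed that an increment of a one-dimensional time-changed Lévy process need not determine the law of the time change. His example neither keeps the time change in a given family nor limits the size of the jumps. We know of no earlier minimax lower bound for $\kappa$, either for (1) or for its limit.

Our main aim is to answer both questions. Suppose that $E|W_1|^p\le B$, where $p>2$ and $B>1$, and that $|\mu|\le1$ and $1/2\le\sigma\le2$. Let $R(n,\lambda)$ be the minimax absolute error for $\kappa\in[0,1]$, based on $n$ independent copies of $X$. We prove that, for all $n$ and all large $\lambda$,
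$$R(n,\lambda)\asymp n^{-1/4}+\lambda^{-(p-2)/4}.$$
Moreover, as $n,\lambda\to\infty$,
$$R(n,\lambda)\sim
\begin{cases}
\left\{\dfrac{3\cdot2^{p/2}(B-1)}{2\pi^2\,\Gamma(p+1)}\right\}^{1/2}\lambda^{-(p-2)/4},&\text{if } n/\lambda^{p-2}\to\infty,\\[3mm]
\dfrac{\sqrt{24}}{\pi}\,c_*\,n^{-1/4},&\text{if } n/\lambda^{p-2}\to0.
\end{cases}\tag{2}$$
Here $c_*$ is the minimax absolute error for $\sqrt h$, $h\ge0$, given one $N(h,1)$ observation.

The term in $\lambda$ comes from pairs of FP sums with different indices and identical laws, so no sample size removes it. We construct such pairs near every $\kappa<1$, with the asymptotically largest possible separation. The term in $n$ arises because the model is regular at $\kappa=0$ in the parameter $\kappa^2$. This mechanism for a rate $n^{-1/4}$ is familiar from other models with singular information (Rotnitzky et al., 2000).

Section 2 gives the example and proves its optimality. Section 3 determines the minimax risk. Section 4 treats two related problems, the efficiency of the method of moments and the testing of the geometric model. An analytic lemma is proved in the Appendix.

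## 2 Fractional Poisson random sums: Non-uniqueness of the index

In this section we fix the model, construct two sums with a common law, and show that their indices cannot be moved further apart.

### 2.1 The model

Throughout, $\tau=\kappa^2$, $\gamma=\Gamma(1+\kappa)$ and $\zeta=\pi^2/6$. Let $\mathcal E_\kappa(x)=\sum_{j\ge0}x^j/\Gamma(1+j\kappa)$. Let $U$ have the type 2 Mittag-Leffler law scaled to mean one, so that
$$L_\tau(z)\equiv Ee^{-zU}=\mathcal E_\kappa(-\gamma z).$$
For $\kappa=0$, $U$ is standard exponential and $L_0(z)=1/(1+z)$. For $\kappa=1$, $U=1$. The FP count with index $\kappa$ and mean $\lambda$ satisfies $N\mid U\sim\text{Poisson}(\lambda U)$. This is $\mathrm{FP}(\gamma\lambda,\kappa)$ in the notation of Oliveira et al. (2021, Corollary 5.1).

**Definition 2.1.** Fix $p>2$ and $B>1$, and put $\varepsilon=\lambda^{1-p/2}$. A *member* of $\mathcal P_\lambda$ is an FP sum (1), specified by $\kappa\in[0,1]$, $\mu\in[-1,1]$, $\sigma\in[1/2,2]$ and a summand law with $EW=0$, $EW^2=1$ and $E|W|^p\le B$. For $\lambda=\infty$ we put $\varepsilon=0$ and take the NML variables $X=\mu+\sigma\sqrt U Z$, where $Z\sim N(0,1)$ is independent of $U$.

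For finite $\lambda$, let the *jump measure* $\Pi$ be $\lambda$ times the law of $\sigma W/\sqrt\lambda$. The characteristic function of $X$ is
$$\varphi(t)=e^{i\mu t}L_\tau(\psi(t)),\qquad \psi(t)=\int(1-e^{itx})\,\Pi(dx).\tag{3}$$
For $\lambda=\infty$, the first formula holds with $\psi(t)=\sigma^2t^2/2$. Mass at the origin does not affect $\psi$. Hence a measure $\Pi$ defines a member of $\mathcal P_\lambda$ whenever
$$\Pi(\mathbb R)\le\lambda,\quad\int x\,d\Pi=0,\quad\int x^2d\Pi=\sigma^2\in[1/4,4],\quad\int|x|^pd\Pi\le B\sigma^p\varepsilon.\tag{4}$$

We write $\hat g(t)=\int e^{itx}g(x)dx$, and $g^\pm$ for the positive and negative parts of $g$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\lambda$. The following lemma is proved in the Appendix.

**Lemma 2.1.**

(i) *The function $L_\tau(z)$ is continuously differentiable in $(\tau,z)$ on $[0,1]\times\{\operatorname{Re}z>-1/2\}$. As $\kappa\to0$, uniformly in this half-plane,*
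$$(1+z)L_\tau(z)=1-\zeta\tau\Big(\frac z{1+z}\Big)^2+O(\kappa^3).\tag{5}$$

(ii) *For each $\tau\in[0,1]$, the function $V_\tau=\partial_\tau L_\tau/\partial_zL_\tau$ is real analytic on $[0,\infty)$ and is not a polynomial.*

(iii) *Fix $\tau<1$. For small $\delta>0$ there are $a_\delta>0$ and $Q_\delta\in C^\infty[0,1]$, with $Q_\delta(1)=0$, such that*
$$L_{\tau+\delta}\Big(a_\delta\Big\{z+\delta Q_\delta\Big(\frac1{1+z}\Big)\Big\}\Big)=L_\tau(z),\qquad z\ge0.\tag{6}$$
*As $\delta\to0$, $a_\delta\to1$ and $Q_\delta$ converges in every $C^j[0,1]$ to a function $Q_0$. Moreover, $V_\tau(z)=bz-Q_0(1/(1+z))$ for a constant $b$.*

For $\kappa<1$, define an even function $m_\kappa$ by
$$\hat m_\kappa(t)=Q_0(0)-Q_0\big(1/(1+t^2/2)\big).$$
The right side and all its derivatives are $O((1+t^2)^{-1})$, so $m_\kappa$ is continuous and decreases faster than any power. By part (iii),
$$V_\tau(t^2/2)=bt^2/2-\int(1-\cos tx)\,m_\kappa(x)\,dx,\tag{7}$$
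and $m_\kappa\ne0$ by part (ii). We may therefore put
$$M^\pm=\int|x|^pm_\kappa^\pm(x)\,dx,\qquad D(\kappa)=\frac{B-1}{\max(M^+,M^-)}\in(0,\infty).$$

At $\kappa=0$, (5) gives $V_0(z)=\zeta z-\zeta z/(1+z)$. Thus $m_0=\zeta\ell$, where $\ell(x)=2^{-1/2}e^{-\sqrt2|x|}$ is the Laplace density of variance one, and
$$D(0)=\frac{6\cdot2^{p/2}(B-1)}{\pi^2\,\Gamma(p+1)}.\tag{8}$$

### 2.2 Two sums with the same law

By (6), a change of index can be offset by adding a small signed measure to $\Pi$. We give its negative part to one sum and its positive part to the other, as is done for quasi-infinitely divisible laws (Lindner et al., 2018). Here the signed measure itself depends on $\Pi$, so it must be found as a fixed point.

**Proposition 2.2.** *Let $0\le\kappa<1$ and $0<d<D(\kappa)$. For every sufficiently large finite $\lambda$, there are two members of $\mathcal P_\lambda$, with $\mu=0$ and symmetric summands, that have the same distribution and have indices $\kappa$ and $(\kappa^2+d\lambda^{1-p/2})^{1/2}$.*

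*Proof.* Put $\delta=d\varepsilon$. For an even integrable function $g$, write
$$Jg(t)=\int(1-\cos tx)g(x)\,dx=\hat g(0)-\hat g(t).$$

*Step 1: the small jumps.* Choose an even, smooth, compactly supported $f\ge0$ such that
$$q\equiv\int f<1,\qquad\int x^2f=1,\qquad\beta\equiv\int|x|^pf<B-d\max(M^+,M^-).$$
The last bound exceeds 1. Such an $f$ is therefore obtained by smoothing and renormalizing the measure with masses $q/2$ at $\pm q^{-1/2}$, with $q$ close to 1. Put
$$f_\lambda(x)=\lambda^{3/2}f(\sqrt\lambda x),\qquad\psi_0(t)=Jf_\lambda(t)=\lambda\{q-\hat f(t/\sqrt\lambda)\},\qquad w_0=\frac1{1+\psi_0}.$$
As $\lambda\to\infty$, $\psi_0$ and its derivatives converge pointwise to $t^2/2$ and its derivatives. We claim that, for each $j\ge0$ and all $\lambda\ge1$,
$$\big|\{w_0-w_0(\infty)\}^{(j)}(t)\big|\le C_j/(1+t^2).\tag{9}$$

Indeed, $\psi_0(t)\ge c\min(t^2,\lambda)$. For $j\ge1$, $w_0^{(j)}$ is $w_0$ times a polynomial without constant term in the quantities $w_0\psi_0^{(i)}$, $1\le i\le j$. When $|t|\le\sqrt\lambda$, these quantities are bounded, and both $w_0(t)$ and $w_0(\infty)$ are at most $C/(1+t^2)$. When $|t|>\sqrt\lambda$, we have $w_0\le C/\lambda$, while $\psi_0-\lambda q$ and its derivatives are $O(\lambda^2/t^2)$ because $\hat f$ is a Schwartz function. This proves (9).

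*Step 2: the fixed point.* Fix an integer $k>p+1/2$. Let $\mathcal H$ be the space of real even functions with $\|g\|^2=\int(1+x^2)^kg^2<\infty$. On $\mathcal H$ the maps $g\mapsto g^\pm$ are 1-Lipschitz, and
$$\int(1+|x|)^p|g|\le C\|g\|.\tag{10}$$
The norm $\|g\|$ is equivalent to the norm of $\hat g$ in the Sobolev space $H^k(\mathbb R)$. Let $\mathcal A$ be the Banach algebra of functions that are a constant plus an element of $H^k(\mathbb R)$.

For $g\in\mathcal H$, put
$$\psi_g=\psi_0+\delta J(g^-)\ge0,\qquad w_g=\frac1{1+\psi_g}=\frac{w_0}{1+\delta w_0J(g^-)},$$
and define $\mathcal Tg$ by
$$\widehat{\mathcal Tg}(t)=Q_\delta(w_g(\infty))-Q_\delta(w_g(t)).$$
By (9), Lemma 2.1(iii) and dominated convergence, $\mathcal T0\to m_\kappa$ in $\mathcal H$.

Now restrict $g$ to the ball $\|g\|\le\|m_\kappa\|+1$. By (9), $w_0$ is bounded in $\mathcal A$. The second expression for $w_g$ then shows that, for large $\lambda$, the map $g\mapsto w_g\in\mathcal A$ is bounded and has Lipschitz constant $O(\delta)$. Also,
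$$Q_\delta(w_g)-Q_\delta(w_h)=(w_g-w_h)\int_0^1Q_\delta'\big(w_h+s(w_g-w_h)\big)\,ds.$$
The integral is bounded in $\mathcal A$ by the chain rule, because the argument of $Q_\delta'$ takes values in $[0,1]$ and is bounded in $\mathcal A$. Hence $\mathcal T$ has Lipschitz constant $O(\delta)$ on the ball. For large $\lambda$ it is a contraction of the ball into itself, and its fixed point satisfies $g=\mathcal T0+O(\delta)\to m_\kappa$.

Since $w_g(0)=1$ and $Q_\delta(1)=0$, the equation $g=\mathcal Tg$ gives
$$Jg=Q_\delta(w_g).\tag{11}$$

*Step 3: the two sums.* Define the nonnegative symmetric measures
$$\Pi(dx)=(f_\lambda+\delta g^-)\,dx,\qquad\Pi'(dx)=a_\delta(f_\lambda+\delta g^+)\,dx.$$
Their exponents in (3) are $\psi=\psi_g$ and, by (11),
$$\psi'=a_\delta(\psi_g+\delta Jg)=a_\delta\{\psi_g+\delta Q_\delta(w_g)\}.$$
Therefore (6) gives $L_{\tau+\delta}(\psi'(t))=L_\tau(\psi(t))$ for all real $t$.

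It remains to check (4). By (10), both measures have total mass $\lambda(q+o(1))$ and second moment $1+o(1)$. Their absolute moments of order $p$ are $\varepsilon(\beta+dM^-+o(1))$ and $\varepsilon(\beta+dM^++o(1))$. By the choice of $f$, (4) holds for large $\lambda$. ∎

**Remark 1.** At $\kappa=0$ we have $m_0=\zeta\ell\ge0$. To first order, an FP sum of small index $\kappa'$ reproduces a geometric sum by including, on average, $\zeta\kappa'^2$ extra Laplace terms on the scale of the whole sum.

### 2.3 Optimality of the example

We first approximate $\mathcal P_\lambda$ by a parametric family. Let $r=\lceil p\rceil-1$. For $\theta=(\tau,\mu,\sigma,c_3,\dots,c_r)$, put
$$P_\theta(t)=\frac{\sigma^2t^2}2-\sum_{j=3}^rc_j(it)^j,\qquad F_\theta(t)=e^{i\mu t}L_\tau(P_\theta(t)).$$
Let $\Theta_\eta$ be the compact convex set on which $\tau,\mu,\sigma$ range as in Definition 2.1 and all $|c_j|\le\eta$. Write $\|\cdot\|_T$ for the norm of $L^2[-T,T]$. Given $T$, if $\eta$ is small then $\operatorname{Re}P_\theta\ge0$ on $[-T,T]$, and $\theta\mapsto F_\theta$ is continuously differentiable from $\Theta_\eta$ to $L^2[-T,T]$.

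To a member of $\mathcal P_\lambda$ we attach the vector $\theta$ with $c_j=\int x^jd\Pi/j!=O(\lambda^{-1/2})$, taking $c_j=0$ if $\lambda=\infty$. Taylor's formula and (4) give $|\psi(t)-P_\theta(t)|\le C\varepsilon|t|^p$. Since $L_\tau$ is 1-Lipschitz on the right half-plane, for each $T$ and all large $\lambda$ we have
$$\|\varphi-F_\theta\|_T\le C_T\,\varepsilon\quad\text{uniformly over }\mathcal P_\lambda.\tag{12}$$

**Lemma 2.3.** *There are $\eta>0$ and $C$ such that $|\theta-\theta'|\le C\|F_\theta-F_{\theta'}\|_1$ for all $\theta,\theta'\in\Theta_\eta$.*

*Proof.* On $\Theta_0$, $F_\theta$ is the characteristic function of a law with mean $\mu$, variance $\sigma^2$ and kurtosis $6\Gamma(1+\kappa)^2/\Gamma(1+2\kappa)$. The kurtosis is strictly decreasing in $\kappa$ (Oliveira et al., 2021, Section 3). Hence $F$ is injective on $\Theta_0$.

Suppose that the derivative of $F$ at a point of $\Theta_0$ vanishes in a direction $\dot\theta$. With $z=\sigma^2t^2/2$, this means that
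$$\dot\tau\,\partial_\tau L_\tau(z)+i\dot\mu tL_\tau(z)+\partial_zL_\tau(z)\Big\{\sigma\dot\sigma t^2-\sum_{j=3}^r\dot c_j(it)^j\Big\}=0,\qquad|t|\le1.$$
The real part shows that $\dot\tau V_\tau$ is a polynomial, so $\dot\tau=0$ by Lemma 2.1(ii). The coefficient of $t$ gives $\dot\mu=0$, and then the expression in braces vanishes. Thus $\dot\theta=0$.

If the lemma failed, there would be $\theta_i\ne\theta_i'$ in $\Theta_{1/i}$ with $\|F_{\theta_i}-F_{\theta_i'}\|_1=o(|\theta_i-\theta_i'|)$. Along a subsequence both converge to points of $\Theta_0$, which coincide by injectivity. The derivative at that point would then vanish on a unit vector, a contradiction. ∎

The next result shows that $D(\kappa)$ cannot be increased, even if the two laws are only required to be very close.

**Proposition 2.4.** *Let $\lambda\to\infty$ through finite values. For each $\lambda$ take two members of $\mathcal P_\lambda$, with indices $\kappa,\kappa'$ and characteristic functions $\varphi,\varphi'$. Suppose that $\|\varphi'-\varphi\|_T=o(\varepsilon)$ for every $T$. Then $\kappa'^2-\kappa^2=O(\varepsilon)$. If also $\kappa\to\kappa_0<1$, then*
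$$\limsup|\kappa'^2-\kappa^2|/\varepsilon\le D(\kappa_0).$$

*Proof.* Primes refer to the second member. By (12) and Lemma 2.3, $\theta'-\theta=O(\varepsilon)$. This proves the first claim and shows that $\psi'-\psi=O(\varepsilon)$ locally uniformly.

Pass to a subsequence on which $(\tau'-\tau)/\varepsilon\to d$ and $\sigma$ converges. After dividing both sums by the limit of $\sigma$, we may assume that $\sigma,\sigma'\to1$. Locally uniformly in $t$,
$$e^{-i\mu t}(\varphi'-\varphi)=(\tau'-\tau)\,\partial_\tau L+i(\mu'-\mu)tL+(\psi'-\psi)\,\partial_zL+o(\varepsilon),$$
where $L$ and its derivatives are evaluated at $(\kappa_0^2,t^2/2)$ and are real. Taking real parts gives
$$\varepsilon^{-1}\operatorname{Re}(\psi'-\psi)\to-d\,V_{\kappa_0^2}(t^2/2)\quad\text{in }L^2[-T,T]\text{ for every }T.\tag{13}$$

Fix an integer $k>p/2$. Let $u(x)=x^{2k}v(x)$, where $v$ is a real even Schwartz function and $\hat v$ has compact support. Then $u(x)=\int\cos(tx)\rho(t)dt$, where $\rho$ is smooth with compact support and $\int\rho=\int t^2\rho=0$. Hence $\int u\,d\Pi=-\int\rho\operatorname{Re}\psi$, and (7) and (13) yield
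$$\varepsilon^{-1}\int u\,d(\Pi'-\Pi)\to d\int u\,m_{\kappa_0}.\tag{14}$$
By (4), both sides are bounded in modulus by $C\sup_x|x|^{2k-p}|v(x)|$. By density, (14) extends to all real even Schwartz functions $v$. In particular, it holds for every even $u\in C_c^\infty(\mathbb R\setminus\{0\})$.

Take such a $u$ with $0\le u\le|x|^p$. For some $c>0$,
$$0\le\varepsilon^{-1}\int u\,d\Pi\le\sigma^pE\big(|W|^p;|W|>c\sqrt\lambda\big)\le\sigma^p\Big[B-\big\{E(W^2;|W|\le c\sqrt\lambda)\big\}^{p/2}\Big],$$
where the last step is Jensen's inequality. Since $p>2$, the truncated second moment tends to 1, so the bound tends to $B-1$. The same holds for $\Pi'$. Thus (14) gives $|d\int u\,m_{\kappa_0}|\le B-1$. Taking the supremum over $u$, we obtain $|d|\max(M^+,M^-)\le B-1$. ∎

## 3 Parameter estimation and minimax risk

In this section $X_1,\dots,X_n$ are independent copies of a member of $\mathcal P_\lambda$. For an interval $I\subset[0,1]$, let
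$$R_I(n,\lambda)=\inf_{\hat\kappa}\ \sup_{\mathcal P_\lambda:\ \kappa\in I}E|\hat\kappa-\kappa|,\qquad R=R_{[0,1]}.$$
The estimators may depend on $\lambda$, $p$ and $B$, so our lower bounds hold even when these are known.

### 3.1 The minimax rate

Let $\Lambda_j$ be the Laguerre polynomials, which are orthonormal for the standard exponential law. In particular, $\Lambda_1(u)=1-u$ and $\Lambda_2(u)=1-2u+u^2/2$.

**Lemma 3.1.** *Fix $\alpha\ge0$. As $\kappa\to0$, the density of $(1-\alpha\tau)U$ with respect to the standard exponential law is*
$$1+\tau(\alpha\Lambda_1-\zeta\Lambda_2)+O(\kappa^3)\quad\text{in }L^2(e^{-u}du).$$

*Proof.* The map $z=\xi/(1-\xi)$ sends the unit disc onto $\operatorname{Re}z>-1/2$, and $\sum_j\Lambda_j(u)\xi^j=(1+z)e^{-zu}$. Put $e_j=E\Lambda_j((1-\alpha\tau)U)$. Since $U$ has an exponential moment, for small $|\xi|$ we have
$$\sum_je_j\xi^j=(1+z)L_\tau\big((1-\alpha\tau)z\big).$$
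The right side is analytic in the whole disc. By (5) and the identity $1+(1-\alpha\tau)z=(1+z)(1-\alpha\tau\xi)$, it equals $1+\alpha\tau\xi-\zeta\tau\xi^2+O(\kappa^3)$ uniformly there.

Parseval's identity now shows that $\sum_je_j\Lambda_j$ has the stated expansion. The signed measure $e^{-u}\sum_je_j\Lambda_j(u)\,du$ has the same moments as $(1-\alpha\tau)U$, and it has an exponential moment by the Cauchy–Schwarz inequality. It is therefore the law of that variable. ∎

Our estimator is a minimum distance estimator based on the empirical characteristic function, a method studied by Feuerverger and McDunnough (1981). Put $\varphi_n(t)=n^{-1}\sum_je^{itX_j}$. With $\eta$ as in Lemma 2.3, let $\tilde\theta$ be a measurable minimizer of $\|\varphi_n-F_\theta\|_1$ over $\Theta_\eta$, and put $\tilde\kappa=\tilde\tau^{1/2}$.

**Proposition 3.2.** *Let $\Delta=n^{-1/2}+\lambda^{1-p/2}$, and fix $I=[\kappa_1,\kappa_2]$ with $0\le\kappa_1<\kappa_2\le1$. The following hold for all $n\ge1$ and all sufficiently large $\lambda\le\infty$.*

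(i) *Uniformly over $\mathcal P_\lambda$, we have $E|\tilde\theta-\theta|^2\le C\Delta^2$ and $E|\tilde\kappa-\kappa|\le C\min(\Delta^{1/2},\Delta/\kappa)$.*

(ii) *$R_I(n,\lambda)\asymp\Delta^{1/2}$ if $\kappa_1=0$, and $R_I(n,\lambda)\asymp\Delta$ if $\kappa_1>0$.*

*Proof.* (i) For large $\lambda$, the true $\theta$ lies in $\Theta_\eta$. Lemma 2.3, the definition of $\tilde\theta$ and (12) give
$$|\tilde\theta-\theta|\le C\|F_{\tilde\theta}-F_\theta\|_1\le2C\|\varphi_n-F_\theta\|_1\le C'(\|\varphi_n-\varphi\|_1+\varepsilon).$$
Now use $E|\varphi_n(t)-\varphi(t)|^2\le1/n$ and $|\tilde\kappa-\kappa|\le\min(|\tilde\tau-\tau|^{1/2},|\tilde\tau-\tau|/\kappa)$.

(ii) The upper bounds follow from (i). For the lower bounds we use Le Cam's two-point inequality. If two members give sample laws within total variation distance $1/2$, every estimator has risk at least $|\kappa-\kappa'|/4$ at one of them.

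Proposition 2.2, applied at 0 or at the midpoint of $I$, gives the lower bounds $c\varepsilon^{1/2}$ and $c\varepsilon$ respectively.

For the terms in $n$, fix $\mu$, $\sigma$ and the summand law. Then $X$ is obtained from $U$ through a Markov kernel that does not depend on $\kappa$, so it suffices to compare laws of $U$. By Lemma 3.1 with $\alpha=0$, the chi-squared divergence of the law with index $\kappa$ from the law with index 0 is $O(\kappa^4)$. The choice $\kappa=cn^{-1/4}$, with $c$ small, settles the case $\kappa_1=0$.

For $\kappa_1>0$, we use the representation of Kanter (1975):
$$U\overset d=\gamma\,Y^{1-\kappa}\frac{\sin A}{\sin^\kappa(\kappa A)\,\sin^{1-\kappa}((1-\kappa)A)},$$
where $Y$ is standard exponential and $A$ is independent and uniform on $(0,\pi)$. Given $A$, $\log U$ is a location-scale transform of $\log Y$ with scale $1-\kappa$. Apart from $\log\gamma$, its location has $\kappa$-derivative
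$$\log\frac{\sin((1-\kappa)A)}{\sin(\kappa A)}-\kappa A\cot(\kappa A)+(1-\kappa)A\cot((1-\kappa)A).$$
This is bounded, uniformly in $A$, for $\kappa$ in a compact subset of $(0,1)$. The location-scale family of $\log Y$ has finite Fisher information. Hence, near the midpoint of $I$, the Hellinger distance between two laws of $(A,U)$ is $O(|\kappa-\kappa'|)$. Taking $|\kappa-\kappa'|=cn^{-1/2}$ completes the proof. ∎

**Remark 2.** The estimator $\tilde\kappa$ uses neither $\lambda$ nor $B$. It also attains the rate belonging to any smaller exponent $p'\in(2,p)$. To see this, set $c_j=0$ for $j\ge p'$ in the derivation of (12).

### 3.2 The exact constant when the sample is large

When sampling error is negligible, the risk is half the largest distance between indices that cannot be distinguished. The upper bound uses the modulus of continuity argument familiar from Donoho and Liu (1991). Put
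$$\|g\|_*^2=\int|g(t)|^2e^{-|t|}dt,$$
so that $\|g\|_T\le e^{T/2}\|g\|_*$ and $E\|\varphi_n-\varphi\|_*^2\le2/n$.

**Proposition 3.3.** *If $\lambda\to\infty$ and $n/\lambda^{p-2}\to\infty$, then $R(n,\lambda)\sim\frac12\{D(0)\varepsilon\}^{1/2}$, with $D(0)$ given by (8).*

*Proof.* Proposition 2.2 and the triangle inequality give $R\ge\frac12(d\varepsilon)^{1/2}$ for each $d<D(0)$ and all large $\lambda$.

For the upper bound, choose $s_n$ with $\sqrt n\,s_n\to\infty$ and $s_n=o(\varepsilon)$. Let $\mathcal I$ be the set of indices of those members whose characteristic function is at $\|\cdot\|_*$-distance less than $s_n$ from $\varphi_n$. Put $\hat\kappa=(\inf\mathcal I+\sup\mathcal I)/2$, or $\hat\kappa=\tilde\kappa$ if $\mathcal I$ is empty.

Any sequence of pairs of such members satisfies the hypothesis of Proposition 2.4. Along a subsequence on which $\kappa\to\kappa_0>0$, we get $|\kappa-\kappa'|=O(\varepsilon)$. Along one on which $\kappa\to0$, we get $|\kappa-\kappa'|^2\le|\tau-\tau'|\le(D(0)+o(1))\varepsilon$. Hence, uniformly in the data,
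$$\operatorname{diam}\mathcal I\le\{(D(0)+o(1))\varepsilon\}^{1/2}.$$
The true index belongs to $\mathcal I$ with probability tending to one uniformly, and the error is then at most half this diameter.

Finally, by (12) and Lemma 2.3, each $\kappa'\in\mathcal I$ and the true index $\kappa$ satisfy $|\kappa'-\kappa|^2\le C(\varepsilon+\|\varphi_n-\varphi\|_*)$. Together with Proposition 3.2(i), this gives $E|\hat\kappa-\kappa|^2=O(\varepsilon)$. By the Cauchy–Schwarz inequality, the event $\kappa\notin\mathcal I$ contributes $o(\varepsilon^{1/2})$ to the risk. ∎

### 3.3 The exact constant when the sums are long

Put $s_0=4/\zeta=24/\pi^2$ and
$$c_*=\inf_\omega\ \sup_{h\ge0}E\big|\omega(h+Z)-\sqrt h\big|,$$
where the infimum is over measurable functions. A two-point argument and the choice $\omega(x)=\sqrt{x^+}$ show that $0<c_*<\infty$.

**Proposition 3.4.** *If $n\to\infty$ and $n/\lambda^{p-2}\to0$, with $\lambda=\infty$ allowed, then $R(n,\lambda)\sim c_*s_0^{1/2}n^{-1/4}$.*

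*Proof.* Write $y=\sqrt2|x|$, which is standard exponential under $\ell$, and $z=t^2/2$. The convolution power $\ell^{*j}$ has Fourier transform $(1+z)^{-j}$, and
$$\ell^{*2}=\frac{1+y}2\,\ell,\qquad\ell^{*3}=\frac{3+3y+y^2}8\,\ell.\tag{15}$$

*Step 1: the lower bound.* Take $f_\lambda$ as in Proposition 2.2, with $\beta<B$, and let $\alpha=\zeta/4$. For small $\tau$, consider the member with index $\kappa$, $\mu=0$ and $\Pi(dx)=(1-\alpha\tau)f_\lambda(x)dx$. If $\lambda=\infty$, take $\sigma^2=1-\alpha\tau$.

In this submodel, $X$ is obtained from $(1-\alpha\tau)U$ through a kernel that does not depend on $\tau$. By Lemma 3.1, its likelihood ratio with respect to $\tau=0$ is
$$1+\tau S_\lambda(X)+O(\kappa^3)\quad\text{in }L^2,\qquad S_\lambda(X)=E_0\{\alpha\Lambda_1(U)-\zeta\Lambda_2(U)\mid X\},$$
uniformly in $\lambda$.

We have $E_0\{\Lambda_j(U)e^{-zU}\}=z^j/(1+z)^{j+1}$. Inverting these Fourier transforms with (15), we find for $\lambda=\infty$ that
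$$E_0\{\Lambda_1(U)\mid X=x\}=\tfrac12\Lambda_1(y),\qquad E_0\{\Lambda_2(U)\mid X=x\}=\tfrac14\Lambda_2(y)+\tfrac18\Lambda_1(y).$$
Thus $S_\infty=-\zeta\Lambda_2(y)/4$, which has variance $s_0^{-2}$.

Standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation (Prokhorov, 1952). Apply this conditionally on $U$ and on the number of nonzero terms. It follows that, under $\tau=0$, the law of $(U,X)$ converges in total variation to that of $(U,\sqrt UZ)$ as $\lambda\to\infty$. Hence $S_\lambda(X)$ converges in law to $S_\infty(\sqrt UZ)$. Its fourth moments are bounded, by the conditional Jensen inequality.

Consequently, the log-likelihood ratio of the sample at $\tau=s_0h/\sqrt n$ is
$$hZ_n-h^2/2+o_P(1),\qquad Z_n=s_0n^{-1/2}\sum_jS_\lambda(X_j)\overset d\longrightarrow N(0,1).$$
So the experiments converge to $\{N(h,1):h\ge0\}$, and the index at $h$ is $s_0^{1/2}n^{-1/4}\sqrt h$.

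Consider estimators whose maximal risk is $O(n^{-1/4})$ along a subsequence. By tightness and Le Cam's third lemma, $s_0^{-1/2}n^{1/4}\hat\kappa$ converges in law under every $h$ along a further subsequence. The limit laws are those of one randomized statistic of an $N(h,1)$ observation (van der Vaart, 1998, Theorem 9.3). Fatou's lemma, and Jensen's inequality to remove the randomization, give $\liminf n^{1/4}R\ge c_*s_0^{1/2}$.

*Step 2: a test function that is insensitive to the summands.* We construct a real even $\rho\in C_c^\infty(\mathbb R)$ such that
$$\int\frac{t^j\rho(t)}{(1+z)^2}\,dt=0\quad(0\le j\le r+1),\qquad\int\frac{\rho(t)}{(1+z)^3}\,dt=-\frac1\zeta,\tag{16}$$
and such that the variance $s^2$ of $u=\hat\rho$ under $\ell$ is as close to $s_0^2$ as we wish. We use twice the elementary fact that a dense linear subspace remains dense within the solution set of finitely many continuous linear equations.

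First, approximate $-s_0\Lambda_2(y)$ in $L^2(\ell)$ by an even $u\in C_c^\infty(\mathbb R\setminus\{0\})$ with
$$\int u\ell=\int uy\ell=0,\qquad\int u\Lambda_2(y)\ell=-s_0.$$
By (15), on each half-line every derivative of $\ell^{*2}$ is $\ell$ times an affine function of $y$. Integration by parts gives $\int u^{(j)}\ell^{*2}=0$ for all $j\ge0$. Also, $\int u\ell^{*3}=-s_0/4=-1/\zeta$. Hence the inverse Fourier transform of $u$ satisfies (16). Second, approximate this Schwartz function, in the Schwartz topology, by an even compactly supported function that satisfies (16).

*Step 3: a one-step estimator of $\tau$.* Put $\rho_\theta(t)=\sigma e^{-i\mu t}\rho(\sigma t)$. These functions are supported in a common interval $[-T,T]$. Define $\tilde\theta$ using an $\eta$ that is small enough for this $T$, and set
$$\hat\tau=\tilde\tau+\operatorname{Re}\int(\varphi_n-F_{\tilde\theta})\,\rho_{\tilde\theta}\,dt.$$
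Since $\varepsilon=o(n^{-1/2})$, Proposition 3.2(i) and (12) give
$$nE(\hat\tau-\tau)^2\le C\quad\text{uniformly over }\mathcal P_\lambda.\tag{17}$$

Consider members with $\theta\to\theta_0=(0,\mu_0,\sigma_0,0,\dots,0)$, and let $\dot F$ be the derivative of $F$ at $\theta_0$. In $L^2[-T,T]$,
$$\varphi_n-F_{\tilde\theta}=\varphi_n-\varphi-\dot F(\tilde\theta-\theta)+o_P(n^{-1/2}).$$
By (5), for any direction $\dot\theta$,
$$e^{-i\mu_0t/\sigma_0}(\dot F\dot\theta)(t/\sigma_0)=-\frac{\zeta\dot\tau}{(1+z)^3}+\frac{\text{a polynomial in $t$ of degree at most }r+1}{(1+z)^2}.$$
Hence (16) gives $\int(\dot F\dot\theta)\rho_{\theta_0}=\dot\tau$. The error of $\tilde\tau$ therefore cancels, and
$$\hat\tau-\tau=\frac1n\sum_{j=1}^n\Big\{u\Big(\frac{X_j-\mu_0}{\sigma_0}\Big)-Eu\Big(\frac{X_j-\mu_0}{\sigma_0}\Big)\Big\}+o_P(n^{-1/2}).$$
The function $u$ is bounded and continuous, and $(X_j-\mu_0)/\sigma_0$ converges in law to $\ell$. Thus
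$$\sqrt n(\hat\tau-\tau)\overset d\longrightarrow N(0,s^2).\tag{18}$$

*Step 4: the upper bound.* There are continuous rules $\omega$, equal to $\sqrt{x^+}$ outside a compact set, whose maximal risk is arbitrarily close to $c_*$. Indeed, replacing a given rule by $\sqrt{x^+}$ for $|x|>M$ adds at most
$$M^{-1/2}+\sup_{h\ge0}\sqrt h\,P(Z<-M-h)$$
to its risk, and this tends to zero as $M\to\infty$. A continuous approximation on a compact interval then adds at most its $L^1$ error.

Take such a rule, and put $\hat\kappa=(s/\sqrt n)^{1/2}\omega(H_n)$, where $H_n=\sqrt n\,\hat\tau/s$. With $h_n=\sqrt n\,\tau/s$, the risk is
$$s^{1/2}n^{-1/4}\,E\big|\omega(H_n)-\sqrt{h_n}\big|.$$
Given any sequence of members, pass to a subsequence on which $\mu$ and $\sigma$ converge and $h_n\to h\in[0,\infty]$. If $h<\infty$, the expectation tends to $E|\omega(h+Z)-\sqrt h|$, by (18) and the uniform integrability given by (17). If $h=\infty$, it tends to zero. This is because (17) gives $E|\sqrt{H_n^+}-\sqrt{h_n}|\le C/\sqrt{h_n}$ and shows that $H_n\to\infty$ in probability. Letting $s$ approach $s_0$ and the maximal risk of $\omega$ approach $c_*$ completes the proof. ∎

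Propositions 3.3 and 3.4 together prove (2).

**Remark 3.** At $n=2000$, the largest sample size simulated by Oliveira et al. (2021), the scale $s_0^{1/2}n^{-1/4}$ is about $0.23$. The indices $0.2$ and $0.3$, at which they report difficulties, are of this size.

## 4 Related problems

We apply the preceding results to two further questions.

### 4.1 Efficiency of the method of moments

Let $M_j=n^{-1}\sum_iX_i^j$. The estimator of Oliveira et al. (2021) solves
$$\frac{\Gamma(1+\kappa)^2}{\Gamma(1+2\kappa)}=K_n\equiv\frac{M_4-6M_1^2M_2+5M_1^4}{6(M_2-M_1^2)^2}.$$
The left side is $1-\zeta\tau+O(\kappa^3)$. Near the Laplace law, the method therefore estimates $\tau$, to first order and before truncation at zero, by $(1-K_n)/\zeta$.

**Proposition 4.1.**

(i) *Let $\lambda=\infty$, fix $\mu$ and $\sigma$, and let $\tau=O(n^{-1/2})$. Then*
$$\sqrt n\Big(\frac{1-K_n}\zeta-\tau\Big)\overset d\longrightarrow N\Big(0,\ \frac{33+28\mu^2/\sigma^2}{\zeta^2}\Big).$$

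(ii) *Fix a member of $\mathcal P_\lambda$ with $\lambda<\infty$, and let $n\to\infty$. If $EW^4=\infty$, then $K_n\to\infty$ almost surely. Otherwise, almost surely,*
$$K_n\to\frac{\Gamma(1+\kappa)^2}{\Gamma(1+2\kappa)}+\frac{EW^4}{6\lambda}+\frac{2\mu\,EW^3}{3\sigma\sqrt\lambda}.$$

*Proof.* In terms of the central sample moments $\bar M_j$, we have $K_n=(\bar M_4+4M_1\bar M_3)/(6\bar M_2^2)$.

(i) All NML moments converge to the Laplace moments as $\kappa\to0$, so the central limit theorem for arrays and the delta method apply. In the standardized variable $x$, the limiting influence function of $K_n$ is
$$\Big(\frac{x^4}6-2x^2+1\Big)+\frac{2\mu}{3\sigma}(x^3-3x).$$
The moments of $\ell$ of orders $2,4,6,8$ are $1,6,90,2520$. The two terms are uncorrelated, with variances $33$ and $28\mu^2/\sigma^2$.

(ii) If $EW^4=\infty$, then $\bar M_4\to\infty$ and $|\bar M_3|\le\bar M_4^{3/4}$, while $M_1$ and $\bar M_2$ converge. Otherwise (3) gives $E(X-\mu)^3=\sigma^3EW^3/\sqrt\lambda$ and $E(X-\mu)^4=\sigma^4(3EU^2+EW^4/\lambda)$, and the strong law applies. ∎

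The proof of Proposition 3.4 identifies the efficient variance for $\tau$ as $s_0^2=16/\zeta^2$. The efficiency of this moment estimator at the Laplace law is therefore $16/(33+28\mu^2/\sigma^2)$. When $\mu=0$, the required sample size can be reduced by a factor approaching $33/16$, and by no more.

By (ii), at an index in $(0,1)$ its worst limiting bias is of order 1 when $p<4$, and of order $\lambda^{-1/2}$ when $p\ge4$. In both cases this exceeds the optimal order $\lambda^{1-p/2}$.

### 4.2 Testing the geometric model

The constant (8) is also the exact threshold for deciding from the totals whether the count is geometric.

**Corollary 4.2.** *Fix $d>0$ and let $\lambda$ be finite and sufficiently large. Within $\mathcal P_\lambda$, consider testing $\kappa=0$ against $\kappa^2\ge d\lambda^{1-p/2}$. If $d<D(0)$, the two maximal error probabilities of any test sum to at least one, for every $n$. If $d>D(0)$, there are tests for which both tend to zero as $n\to\infty$.*

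*Proof.* The first claim follows from Proposition 2.2. If $d>D(0)$, Proposition 2.4 shows that, for all large $\lambda$, the two sets of characteristic functions are at a positive $\|\cdot\|_*$-distance. Choose the hypothesis whose set is nearer to $\varphi_n$, and use $E\|\varphi_n-\varphi\|_*^2\le2/n$. ∎

Two constants are not determined here. One is the constant of the minimax risk when $n/\lambda^{p-2}$ has a finite positive limit. The other is the analogue of $D(\kappa)$ at the Poisson end $\kappa=1$, which Lemma 2.1(iii) does not cover.

## Appendix

*Proof of Lemma 2.1.* Let $\mathcal C$ be the Hankel contour that runs from $-\infty$ to $-1$ below the negative axis, goes around the unit circle, and returns above the axis. Hankel's formula for $1/\Gamma$ and a geometric series give the classical representation (Gorenflo et al., 2014)
$$L_\tau(z)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^ss^{\kappa-1}}{s^\kappa+\gamma z}\,ds,\qquad0\le\kappa<1,\tag{19}$$
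for small $|z|$. It extends by analytic continuation as long as the denominator stays away from zero. Note that $1/2\le\gamma\le1$, and that $|s|\ge1$ on $\mathcal C$.

(i) For $\kappa>0$, smoothness follows from the power series. Let $0\le\kappa\le1/4$ and $\operatorname{Re}z>-1/2$. Then
$$\operatorname{Re}(s^\kappa+\gamma z)\ge\cos(\pi/4)-1/2>0,$$
and hence $(1+|z|)/|s^\kappa+\gamma z|\le C|s|$. Each $\kappa$-derivative of the integrand in (19), multiplied by $1+z$, is therefore bounded by $C|s|^C|e^s|$, uniformly in $z$. Thus $(1+z)L_\tau(z)$ is smooth in $(\kappa,z)$, and it has a Taylor expansion at $\kappa=0$ with analytic coefficients and a uniform remainder.

The coefficients are identified near $z=0$ from
$$\frac{\Gamma(1+\kappa)^j}{\Gamma(1+j\kappa)}=1-\zeta\kappa^2\,\frac{j(j-1)}2+O(\kappa^3).$$
This proves (5). Since $\partial_\kappa L=0$ at $\kappa=0$, the derivative $\partial_\tau L=\partial_\kappa L/(2\kappa)$ is continuous there too.

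(ii) Analyticity follows from $\partial_zL_\tau<0$ on $[0,\infty)$. For $\kappa=0$, the function $V_0(z)=\zeta z^2/(1+z)$ is not a polynomial.

Let $\kappa>0$ and suppose that $V_\tau$ is a polynomial. By the chain rule and analytic continuation, $\partial_\kappa\mathcal E_\kappa(x)=-xA(x)\mathcal E_\kappa'(x)$ for all $x$, where $A$ is a polynomial. With $e_j=1/\Gamma(1+j\kappa)$ and the digamma function $\Psi$, this says that
$$A(x)=\frac{\sum_{j\ge1}\Psi(1+j\kappa)\,je_jx^j}{\sum_{j\ge1}je_jx^j},\qquad x>0.$$
Since $\Psi(1+j\kappa)\to\infty$, we have $A(x)\to\infty$ as $x\to\infty$. On the other hand, $\Psi(1+j\kappa)=O(\log j)$ and $e_{j-1}/e_j\sim(j\kappa)^\kappa$. Hence $\Psi(1+j\kappa)je_j=o((j-1)e_{j-1})$, which gives $A(x)=o(x)$. No polynomial has both properties.

(iii) Put $G_\tau(w)=L_\tau(1/w-1)$ for $0<w\le1$, and $G_\tau(0)=0$. Fix $\bar\kappa<1$. For $0\le\kappa\le\bar\kappa$, (19) becomes
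$$G_\tau(w)=\frac w{2\pi i}\int_{\mathcal C}\frac{e^ss^{\kappa-1}}{ws^\kappa+\gamma(1-w)}\,ds.$$
The two terms of the denominator make an angle of at most $\pi\bar\kappa$, so its modulus is at least $\frac12\cos(\pi\bar\kappa/2)$. Therefore $G$ is smooth in $(\kappa,w)$ on $[0,\bar\kappa]\times[0,1]$. Since $\partial_\kappa G=0$ at $\kappa=0$, the map $\tau\mapsto G_\tau$ is continuously differentiable into each $C^j[0,1]$.

We have $G_\tau'>0$ on $(0,1]$, and $G_\tau'(0)=1/\{\gamma\Gamma(1-\kappa)\}>0$. Thus $G_\tau$ is a diffeomorphism of $[0,1]$. The map $H_\delta=G_{\tau+\delta}^{-1}\circ G_\tau$ fixes 0 and 1, and it tends to the identity in every $C^j$. The identity
$$G_\tau(w)-G_{\tau+\delta}(w)=\{H_\delta(w)-w\}\int_0^1G_{\tau+\delta}'\big(w+v\{H_\delta(w)-w\}\big)\,dv$$
then shows that $\{H_\delta(w)-w\}/\delta$ converges in every $C^j$.

Division by $w$ maps the functions in $C^{j+1}$ that vanish at zero continuously into $C^j$. Hence $w/H_\delta(w)=1+\delta k_\delta(w)$, where $k_\delta$ converges in every $C^j$ to some $k_0$. With $w=1/(1+z)$, we have $L_{\tau+\delta}(1/H_\delta(w)-1)=L_\tau(z)$ and
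$$\frac1{H_\delta(w)}-1=\{1+\delta k_\delta(0)\}z+\delta\Big\{k_\delta(0)+\frac{k_\delta(w)-k_\delta(0)}w\Big\}.$$
Let $a_\delta=1+\delta k_\delta(0)$, and let $a_\delta Q_\delta(w)$ be the last expression in braces. This gives (6) and the convergence of $Q_\delta$. Setting $z=0$ gives $Q_\delta(1)=0$. Finally, differentiating (6) at $\delta=0$ gives $V_\tau(z)=-k_0(0)z-Q_0(w)$. ∎
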